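# Sharp bounds on the amplification of noise by delays in feedforward unimolecular reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Khammash proved that phase-type delays change neither the ergodicity nor the stationary means of an open unimolecular stochastic reaction network, and asked when such delays filter the noise. We determine how badly filtering can fail in stable feedforward unimolecular networks. We construct such networks with $d$ species in which Erlang delays, or constant ones, multiply the stationary variance of a species by a factor of order $d^{2/3}$. We then prove that this is the worst case in this class: if the longest chain of species has length $n$, independent delays multiply the variance by at most $Cn^{2/3}$, where $C$ is an absolute constant. The bound holds for all rate constants, stoichiometries and delay distributions. Its proof rests on a packing inequality for functions on weighted trees. For stable unimolecular networks with feedback loops, we prove the bound $(2d+1)^2$ and leave the sharp order open.

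## 1 Introduction

Transcription, transport and protein maturation consist of many elementary steps, and models often replace these steps by a delay. The effect of a delay on molecular noise depends on where it acts. In feedback loops, delays can produce oscillations [2] and larger fluctuations, which have been quantified with linear noise approximations [3, 4]. In the standard gene expression cascade, Jansen and Pfaffelhuber [5] computed the variance for arbitrary delay distributions and found that it is largest without delay. Noise reduction by linear molecular filters stops at the Poisson level [6]. For linear systems driven by noise, Barmpoutis and Murray [7] described how delays alter the correlation between parallel branches, and hence the output variance.

A general theory for phase-type delays was developed by Briat and Khammash [1]. For open unimolecular networks, they proved that ergodicity and the stationary means are those of the delay-free network, however complicated the delays are. For the variance, they treated a gene expression example, in which the delay lowers it, and asked under which conditions delays act as filters.

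The objective of this paper is to find out how much of this insensitivity extends to the variance. Let $V_\nu$ and $V_0$ be the stationary variances of one species with and without delays, the delays being drawn independently at each firing. It is not surprising that a delay can increase the variance by synchronizing two branches. The question is how large $V_\nu/V_0$ can be. We know of no earlier bound on this ratio that is uniform in the rates and the delays, and of no earlier family of unimolecular networks on which it is unbounded.

We settle the question, up to an absolute constant, for stable feedforward unimolecular networks, catalytic reactions included. Over such networks of depth at most $n$,
$$c\,n^{2/3}\;\le\;\sup\frac{V_\nu}{V_0}\;\le\;C\,n^{2/3}.$$
The lower bound (Theorem 5) needs only $n$ species and Erlang delays, so it lies within the framework of [1]. The upper bound (Theorem 11) allows any number of species and any delay distributions.

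A chain of $n$ exponential steps keeps time with relative precision $n^{-1/2}$ at best, which might suggest the exponent $1/2$. The larger exponent comes from synchronizing molecules on about $n^{1/3}$ time scales at once. The main work is to show that no arrangement of scales does better.

When feedback loops are allowed, we prove that $V_\nu\le(2d+1)^2V_0$ for every stable unimolecular network with $d$ species (Theorem 13). We do not know the sharp order in that case.

**Outline.** Section 2 describes the model and expresses the variance as a sum over pairs of molecules. Section 3 gives the construction. The packing inequality is proved in Section 4 and applied to feedforward networks in Section 5. Section 6 treats feedback, and Section 7 concludes.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$, $*$ for convolution, and $e_1,\dots,e_d$ for the standard basis. Sums over pairs are over ordered pairs.

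## 2 Preliminaries on unimolecular networks with delays

### 2.1 Networks and delays

A *unimolecular network* has species $\boldsymbol X_1,\dots,\boldsymbol X_d$ and finitely many mass-action reactions $r$ of the form
$$\emptyset\xrightarrow{k_r}y_r\qquad\text{or}\qquad \boldsymbol X_{i(r)}\xrightarrow{k_r}y_r,$$
where $y_r\in\mathbb Z^d_{\ge0}$ lists the products. The stoichiometric vector is $\zeta_r=y_r$ in the first case and $\zeta_r=y_r-e_{i(r)}$ in the second.

Let $A=\sum_r k_r\zeta_re_{i(r)}^T$, summed over first-order reactions. The network is *stable* if the Metzler matrix $A$ is Hurwitz, which is the ergodicity criterion of [1]. We then write $m$ for the stationary mean of the delay-free network and $a_r$ for the stationary flux of $r$, equal to $k_r$ or $k_rm_{i(r)}$. We fix an *output* species $\boldsymbol X_\ell$ with $m_\ell>0$.

Each reaction carries a probability distribution $\nu_r$ on $[0,\infty)$, and every firing draws its own delay from $\nu_r$, independently of everything else. No moment condition is imposed. The reactant is removed at once and the products appear after the delay. If the reactant is also a product, one copy of it may instead be returned at once. These are the absorbing and non-absorbing realizations of [1], and either may be chosen for each reaction. Molecules that are present and not waiting for a delay to end are called *free*. Only free molecules react and are counted.

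### 2.2 Stationary mean and variance

In the stationary regime, the zeroth-order reactions fire as Poisson processes on $\mathbb R$, and each firing founds an independent *family* of descendants. Stability makes the families subcritical, hence finite. For phase-type delays, this construction gives the stationary distribution of the augmented network of [1].

For a quantity $F$ attached to a family, set $\mathbb M[F]=\sum_rk_r\mathbb E_r[F]$, where $r$ runs over the founding reactions. Let $Z(t)$ be the number of free output molecules in a family at time $t$ after its foundation. Let $g^\nu_i(t)$ be the mean number of free output molecules at time $t$ that descend from one free $\boldsymbol X_i$ at time $0$, with $g_i^\nu=0$ for $t<0$. Without delays we write $g_i$, so that $g_i(t)=e_\ell^Te^{At}e_i$ for $t\ge0$.

**Proposition 1.** *In a stable unimolecular network with any delays, the output has stationary mean $m_\ell$ and variance*
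$$V_\nu=\mathbb M\big[\|Z\|^2\big]=m_\ell+\sum_ra_r\sum_{p\ne q}\mathbb E\int g^\nu_p(t-\tau_p)\,g^\nu_q(t-\tau_q)\,dt. \tag{1}$$
*Here $p,q$ are distinct product molecules of $r$, and $\tau_p$ is the delay of the firing, or $0$ if $p$ is returned at once. Without delays, we also have*
$$\sum_ra_r\sum_{p\ne q}\int g_p(t)g_q(t+x)\,dt\le V_0\quad\text{for all }x\in\mathbb R, \tag{2}$$
$$V_0=\sum_ra_r\|\zeta_r^Tg\|^2. \tag{3}$$

*Proof.* Delays change neither the genealogy of a family nor the time that each molecule spends free. Hence $\mathbb M[\int Z]=m_\ell$, and the $\mathbb M$-mean number of firings of $r$ is $a_r$. By Campbell's formula, the output has mean $\mathbb M[\int Z]$ and autocovariance $\mathbb M[\int Z(t)Z(t+x)dt]$.

Regard each firing as ending its reactant and starting all its products afresh. Two output molecules that are free at the same time are then either equal, or descend from distinct products of exactly one firing. Distinct products evolve independently once they are free, which gives (1). For $x\neq0$, the left side of (2) counts only some of the pairs in the autocovariance, and the autocovariance is at most $V_0$.

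Finally, the delay-free covariance matrix $\Sigma$ solves $A\Sigma+\Sigma A^T+\sum_ra_r\zeta_r\zeta_r^T=0$. Formula (3) is the $(\ell,\ell)$ entry of the integral solution of this equation. $\diamondsuit$

In particular, $V_\nu\ge m_\ell$ for all delays.

### 2.3 Feedforward networks

**Definition 2.** A unimolecular network is *feedforward* if its species can be numbered so that the products of any reaction with reactant $\boldsymbol X_i$ consist of at most one $\boldsymbol X_i$ and of species of larger index. Such a reaction is *catalytic* if $\boldsymbol X_i$ is a product and *terminal* otherwise. The *depth* $n\le d$ is the largest length of a sequence of distinct species, each of which is a product of a reaction of the preceding one.

A feedforward network is stable exactly when every species has a terminal reaction. Let $1/s_i$ be the sum of the rate constants of the terminal reactions of $\boldsymbol X_i$. For feedforward networks, we always choose the time unit so that $s_\ell=1$.

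We now let a molecule keep its identity through its catalytic firings, and write $s_w$ for the value $s_i$ of the species of a molecule $w$. Let $U$ be the set of output molecules of a family, and let $1_u(t)$ indicate that $u\in U$ is free at time $t$. The *route* of $u$ is the sequence of at most $n$ molecules leading from the founding firing to $u$, including $u$.

If $u\neq v$ are in $U$, neither descends from the other, so their lines of descent part at a unique firing. The *leg* of $u$ is the part of its route that follows this firing. There are two cases.

- For an *ordinary* pair, both legs start with new products of that firing.
- For a *catalytic* pair, $u$ and $v$ stem from two different firings of one molecule $w$. The lines part at the earlier firing, and $w$ is the first molecule of the leg that goes through the later one.

The *type* of a pair records the species and reactions on the two routes and the way in which they part.

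The total free time of a molecule of $\boldsymbol X_i$ is exponential with mean $s_i$. Therefore
$$\rho_i(t)=s_i^{-1}\,\mathbb P(\text{a molecule of }\boldsymbol X_i\text{ that is free at time }0\text{ is free at time }t),\qquad t\ge0,$$
is a probability density bounded by $1/s_i$. Without delays it is the exponential density with mean $s_i$. To each pair we attach the auxiliary random variable
$$\Lambda_{uv}=\sum_{w\in\text{leg of }u}\theta_w-\sum_{w\in\text{leg of }v}\theta_w+\tau_{uv}.$$
Its terms are independent, and $\theta_w$ has the density $\rho_i$ of the species of $w$. The term $\tau_{uv}$ is distributed as the difference between the delays that the two lines incur at the parting firing and at the firings linking consecutive molecules of the legs. The variable $\Lambda_{uv}$ has a continuous density $f_{uv}$, which depends only on the type of the pair and on the delays.

The next formula is of the "many-to-two" kind familiar from branching processes [8].

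**Proposition 3.** *In a stable feedforward network with any delays,*
$$V_\nu=\mathbb M\Big[\#U+\sum_{u\ne v}f_{uv}(0)\Big]. \tag{4}$$
*If $F(u,v)\ge0$ depends only on the type of the pair, then for every $x>0$,*
$$\mathbb M\Big[\sum_{u\ne v}F(u,v)\,\mathbb P(|\Lambda_{uv}|\le x)\Big]=\mathbb M\Big[\sum_{u\ne v}F(u,v)\iint_{|t-t'|\le x}1_u(t)1_v(t')\,dt\,dt'\Big]. \tag{5}$$

*Proof.* A molecule of $\boldsymbol X_i$ that is free at time $0$ fires its reaction $r$ at time $t$ with mean intensity $k_rs_i\rho_i(t)$. An output molecule is free at age $t$ with probability $\rho_\ell(t)$. After any firing, the products, including a surviving catalyst, evolve independently from the moment they are free.

Fix a type and multiply these intensities along the common part of the routes and along the two legs. The duration of the common part does not affect $t-t'$. So the $\mathbb M$-mean of $\int1_u(t+y)1_v(t)dt$, summed over the pairs of this type, is a constant times $f_{uv}(y)$. The constant is the product of the founding rate, the factors $k_rs_i$ and the product multiplicities. This is the $\mathbb M$-mean number of pairs of that type.

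Summing over types gives (5). Taking $y=0$ and adding the terms $u=v$ gives (4). $\diamondsuit$

### 2.4 Two facts on densities

We use the following known results. Part (a) is due to Bobkov and Chistyakov [9]; see [10, Theorem 1.2]. Part (b) is the one-dimensional case of [11, Theorem 5].

**Lemma 4.**

*(a) If independent real random variables have densities bounded by $1/s_1,\dots,1/s_k$, then their sum has a density bounded by $\sqrt e\,(s_1^2+\dots+s_k^2)^{-1/2}$.*

*(b) There are absolute constants $c_0\in(0,1)$ and $C_0$ such that every continuous log-concave density $f$ with mean $\mu$ and variance $\sigma^2$ satisfies*
$$\frac{c_0}{\sigma}\,1_{\{|\mu|\le c_0\sigma\}}\le f(0)\le\frac{C_0}{\sigma}\,e^{-c_0|\mu|/\sigma}.$$

Log-concavity is preserved by convolution, so part (b) applies to sums and differences of independent exponential variables.

## 3 Noise amplification by phase-type distributed delays

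The aim of this section is to build a network that releases each family of outputs at a nearly regular pace, and delays that turn the family into a burst.

Fix $J\ge1$ and put $L=J^2$. The output is $\boldsymbol Y_0$. The network consists of
$$\emptyset\xrightarrow{2^{-J}}\boldsymbol Y_J,\qquad \boldsymbol Y_0\xrightarrow{1}\emptyset,$$
and, for each level $j=1,\dots,J$, of the following reactions, all with rate constant $\lambda_j=L/2^{j-1}$:
$$\boldsymbol Y_j\to\boldsymbol P_j+\boldsymbol Q_{j,0},\qquad \boldsymbol P_j\to\boldsymbol Y_{j-1},\qquad \boldsymbol Q_{j,0}\to\boldsymbol Q_{j,1}\to\dots\to\boldsymbol Q_{j,L}\to\boldsymbol Y_{j-1}.$$
It is stable and feedforward, and has $1+J(J^2+3)$ species. Only the reactions $\boldsymbol P_j\to\boldsymbol Y_{j-1}$ are delayed. Their delays are either Erlang with shape $L$ and rate $\lambda_j$, or constant and equal to $2^{j-1}$.

**Theorem 5.** *This network has $m_\ell=1$ and $V_0\le C$, while $V_\nu\ge cJ^2$ for both choices of delays. Consequently, for every $d$, there is a stable feedforward network with at most $d$ species for which Erlang delays, and also constant delays, give $V_\nu\ge c\,d^{2/3}V_0$.*

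*Proof.* Each family has exactly $2^J$ outputs, so $m_\ell=1$. Label them by $u\in\{0,\dots,2^J-1\}$, where the binary digit of weight $2^{j-1}$ is $1$ if the route takes the $\boldsymbol Q$-branch at level $j$. A pair parts at the level of its highest differing digit. By (4), the variance is
$$1+2^{-J}\sum_{u\ne v}f_{uv}(0).$$

Consider a pair that parts at level $j$, and put $\beta_j^2=1+4^j/L$. Each leg has one exponential stage of rate $1$. For each $i\le j$ it also has at most $L+2$ stages of rate $\lambda_i$, Erlang phases included. With or without delays, $f_{uv}$ is thus log-concave and
$$\operatorname{Var}\Lambda_{uv}\le2+2(L+2)\sum_{i\le j}4^{i-1}L^{-2}\le2\beta_j^2.$$

Without delays, $\mathbb E\Lambda_{uv}=u-v$. One leg contains the $\boldsymbol Q$-branch of level $j$, so $\operatorname{Var}\Lambda_{uv}\ge2+4^{j-1}/L\ge\beta_j^2/4$. At most $2k\,2^{J-j}$ pairs part at level $j$ and have $|u-v|=k$. Lemma 4(b) gives
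$$V_0\le1+C\sum_{j=1}^J2^{-j}\sum_{k\ge1}\frac{k}{\beta_j}e^{-c_0k/(2\beta_j)}\le1+C\sum_{j=1}^J2^{-j}\beta_j\le1+C\sum_{j=1}^J\Big(2^{-j}+\frac1J\Big)\le C.$$

With delays, the two branches of each level have the same mean duration. Hence $\mathbb E\Lambda_{uv}=0$ and $f_{uv}(0)\ge c_0/(\sqrt2\beta_j)$. Exactly $2^J2^{j-1}$ pairs part at level $j$. If $2^j\ge J$, then $\beta_j\le\sqrt2\,2^j/J$, so level $j$ contributes at least $c_0J/4$ to the variance. At least $J/2$ levels satisfy $2^j\ge J$, whence $V_\nu\ge c_0J^2/8$.

For the last statement, take the largest $J$ with $1+J(J^2+3)\le d$. For $d<5$, a birth-death process suffices. $\diamondsuit$

The computation explains the exponent. An Erlang chain of length $L$ has relative precision $L^{-1/2}$, the best possible with $L$ phases [12]. A typical level adds about $\sqrt L$ to the variance when its branches are synchronized. When they are not, its two batches of outputs overlap only at their ends, which adds about $1/\sqrt L$. One can therefore afford $\sqrt L$ levels, and obtains a factor $L$ from $L^{3/2}$ species.

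## 4 A packing inequality on trees

We now show that the cost of placing batches next to each other cannot be avoided. This section is independent of reaction networks. Throughout, $U$ is a finite set, $h:U\to\mathbb R$ is an arbitrary function, and $\Delta_{uv}=|h(u)-h(v)|$.

### 4.1 Merging nonnegative functions

For a continuous function $f$ on a compact interval $I$, let $\bar f$ be its average on $I$, and put $\omega_I(f)=\bar f-\min_If$. The next lemma says that when several functions share an interval, either they overlap or their sum has a dip. It is in the spirit of the interface estimates of Modica and Mortola [13].

**Lemma 6.** *Let $p_1,\dots,p_N$ be nonnegative continuous functions on $I$. Put $z=\sum_kp_k$ and $o=\max_I\sum_{k\ne l}p_kp_l$. Then*
$$\sum_k\omega_I(p_k)\le\omega_I(z)+2\sqrt o\qquad\text{and}\qquad\sum_{k\ne l}\bar p_k\bar p_l\le2\omega_I(z)^2+10\,o.$$

*Proof.* Let $\mu=\min_Iz$ and $\mu_k=\min_Ip_k$. The first claim is equivalent to $\mu\le\sum_k\mu_k+2\sqrt o$, so we may assume that $\mu>2\sqrt o$. At every point, $z^2-o\le\sum_kp_k^2\le z\max_kp_k$, and hence
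$$\max_kp_k\ge z-o/z>z/2.$$
The sets $\{p_k>z/2\}$ are disjoint and relatively open, and they cover $I$. One of them therefore equals $I$. For that index, $\mu_k\ge\mu-o/\mu\ge\mu-\sqrt o/2$, which proves the first claim.

For the second claim, use $\bar p_k\bar p_l\le\omega_I(p_k)\omega_I(p_l)+\mu_k\bar p_l+\bar p_k\mu_l$. Since $\sum_{k\ne l}\mu_k\bar p_l\le o$, the sum over $k\neq l$ is at most $(\omega_I(z)+2\sqrt o)^2+2o$. $\diamondsuit$

### 4.2 Nested partitions

**Proposition 7.** *Let $\mathcal P_0,\mathcal P_1,\dots$ be partitions of $U$, each refining the next, with $\mathcal P_j=\{U\}$ for large $j$. Let the level $j(u,v)$ be the least $j$ for which $u$ and $v$ share a block. Define*
$$S(K)=\sum_{u,v}2^{-j(u,v)}1_{\{\Delta_{uv}\le K2^{j(u,v)}\}},\qquad \mathcal E=\sum_{u,v}2^{-j(u,v)}\exp\big(-\Delta_{uv}/2^{j(u,v)+1}\big).$$
*Then $S(K)\le CK^2\mathcal E$ for all $K\ge1$.*

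*Proof.* We first show that smoothing and merging the blocks have total cost $O(\mathcal E)$. We then bound the dips by these costs, and finally bound $S(K)$ by the dips and overlaps.

*Step 1: the costs.* Let $\kappa_j(x)=2^{-j-1}e^{-|x|/2^j}$, whose Fourier transform is $\alpha_j(\xi)=(1+4^j\xi^2)^{-1}$. For $B\subset U$, put
$$z_B^j(x)=\sum_{u\in B}\kappa_j(x-h(u)),\qquad \delta_B^j=z_B^j-z_B^{j+1}.$$
For $j\ge1$ and $B\in\mathcal P_j$, put $o_B^j=\sum_{B'\ne B''}z^j_{B'}z^j_{B''}$, where $B',B''$ run over the blocks of $\mathcal P_{j-1}$ inside $B$. Define
$$D_j=\sum_{B\in\mathcal P_j}\sum_{u,v\in B}(\kappa_j-\kappa_{j+1})(\Delta_{uv}),\qquad N_j=\sum_{B\in\mathcal P_j}\int o_B^j,\qquad\varepsilon_j=D_j+N_{j+1}.$$
We have $D_j\ge0$ because $\alpha_j\ge\alpha_{j+1}$. Telescoping for each pair gives $\sum_jD_j=\sum_{u,v}\kappa_{j(u,v)}(\Delta_{uv})\le\mathcal E$. Also, $N_j$ is the sum of $(\kappa_j*\kappa_j)(\Delta_{uv})$ over the pairs of level $j$, and $(\kappa_0*\kappa_0)(x)=\frac14(1+|x|)e^{-|x|}\le e^{-|x|/2}$. Hence
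$$\sum_{j\ge0}\varepsilon_j\le2\mathcal E,\qquad\sum_{B\in\mathcal P_0}\|z_B^0\|^2\le\mathcal E. \tag{6}$$

The Fourier transforms satisfy
$$(1+4^j\xi^2)(\alpha_j-\alpha_{j+1})^2\le\alpha_j-\alpha_{j+1},\qquad 4^j\xi^2\alpha_j^2\le\tfrac43(\alpha_j-\alpha_{j+1}).$$
By Plancherel's theorem, it follows that
$$\sum_{B\in\mathcal P_j}\big(\|\delta_B^j\|^2+4^j\|(\delta_B^j)'\|^2\big)\le D_j,\qquad\sum_{B\in\mathcal P_j}4^j\|(z_B^j)'\|^2\le\tfrac43D_j. \tag{7}$$

*Step 2: the dips.* Fix an integer $R\ge0$ and a tiling of $\mathbb R$ by closed intervals $I$ of length $2^R$. For $0\le j\le R$, set
$$\Omega_j^2=\sum_I\sum_{B\in\mathcal P_j}\omega_I(z_B^j)^2.$$
Apply the inequality $\max_If\le|I|^{-1}\int_If+\int_I|f'|$ to $f=(\delta_B^j)^2$ and to $f=o_B^j$. Using (7) for the first, and $|(o_B^j)'|\le2^{1-j}o_B^j$ for the second, we get
$$\sum_I\sum_{B\in\mathcal P_j}\max_I(\delta_B^j)^2\le2\cdot2^{-j}D_j,\qquad\sum_I\sum_{B\in\mathcal P_j}\max_Io_B^j\le3\cdot2^{-j}N_j. \tag{8}$$

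Let $j<R$ and $B\in\mathcal P_{j+1}$, and let $B'$ run over the blocks of $\mathcal P_j$ inside $B$. Lemma 6 gives
$$\Big(\sum_{B'}\omega_I(z_{B'}^{j+1})^2\Big)^{1/2}\le\omega_I(z_B^{j+1})+2\big(\max_Io_B^{j+1}\big)^{1/2}.$$
Moreover, $\omega_I(z_{B'}^j)\le\omega_I(z_{B'}^{j+1})+2\max_I|\delta_{B'}^j|$. Minkowski's inequality and (8) then yield
$$\Omega_j\le\Omega_{j+1}+C(2^{-j}\varepsilon_j)^{1/2}.$$
At the last level, $\omega_I(f)^2\le|I|\int_I(f')^2$ and (7) give $\Omega_R^2\le\frac432^{-R}D_R$. Iterating and applying the Cauchy–Schwarz inequality, we obtain
$$2^j\Omega_j^2\le C\eta_j,\qquad\text{where }\ \eta_j=\sum_{i\ge j}2^{-(i-j)/2}\varepsilon_i. \tag{9}$$
The numbers $\eta_j$ depend neither on $R$ nor on the tiling, and $\sum_j\eta_j\le C\mathcal E$ by (6).

*Step 3: counting.* Fix $j$ and choose $R$ with $2K2^j\le2^R<4K2^j$. Take two tilings offset by $2^{R-1}$. Any two points at distance at most $K2^j$ lie in a common interval of one of them.

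If $h(u)\in I$, then $\int_I\kappa_j(x-h(u))dx\ge\frac12(1-e^{-1})>\frac14$. So any set $B'\subset U$ has at most $4\int_Iz_{B'}^j$ elements with $h(u)\in I$.

For $j\ge1$, the second part of Lemma 6, together with (8) and (9), now bounds the number of pairs of level $j$ with $\Delta_{uv}\le K2^j$ by $C4^R2^{-j}(\eta_j+N_j)$. These pairs contribute at most $CK^2(\eta_j+N_j)$ to $S(K)$.

For $j=0$, the Cauchy–Schwarz inequality bounds the number of such pairs by $C2^R\sum_{B\in\mathcal P_0}\|z_B^0\|^2\le CK\mathcal E$. Summing over $j$ completes the proof. $\diamondsuit$

### 4.3 Weighted trees

We pass from partitions to trees by cutting edges at random, as is done in the probabilistic approximation of metric spaces [14].

**Theorem 8.** *Let $U$ be a set of vertices of a finite tree with nonnegative edge lengths. Put $\sigma_{uv}=(1+\operatorname{dist}(u,v))^{1/2}$ and*
$$T(K)=\sum_{u,v\in U}\frac{1}{\sigma_{uv}}\,1_{\{\Delta_{uv}\le K\sigma_{uv}\}}.$$
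*Then $T(K)\le C(K/K')^2\,T(K')$ for all $K\ge K'>0$.*

*Proof.* Give the edges independent standard exponential variables. At level $j$, delete each edge whose variable is smaller than $4^{-j}$ times its length. Let $\mathcal P_j$ be the partition of $U$ induced by the remaining components. These partitions almost surely satisfy the hypotheses of Proposition 7, and
$$\mathbb P(j(u,v)\le j)=\exp(-4^{-j}\operatorname{dist}(u,v)).$$

Fix a pair and drop its indices. We claim that $\sigma/2\le2^{j(u,v)}\le2\sigma$ with probability at least $1/6$. If $\operatorname{dist}\le1$, the level $0$ qualifies and has probability at least $e^{-1}$. Otherwise, choose $j\ge1$ with $y=4^{-j}\operatorname{dist}\in(\frac14,1]$. This level qualifies and has probability $e^{-y}-e^{-4y}>1/6$. It follows that
$$T(K)\le12\,\mathbb E[S(2K)].$$

In the other direction, for every $j\ge0$,
$$\mathbb P(j(u,v)=j)\le\min\big\{e\cdot\exp(-4^{-j}\sigma^2),\ 4^{1-j}\sigma^2\big\}.$$
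By the first bound, the mean contribution of the pair to $\mathcal E$ is at most $e\sum_j2^{-j}\exp(-4^{-j}\sigma^2)\le C/\sigma$. By the second, it is at most $4\sigma^2\sum_j8^{-j}\exp(-\Delta/2^{j+1})\le C\sigma^2/\Delta^3$. Hence $\mathbb E[\mathcal E]\le C\sum_{k\ge0}8^{-k}T(2^k)$.

Let $\Theta=\sup_{K\ge1}T(K)/K^2$, which is finite. By Proposition 7, there is an absolute constant $C_1$ such that, for every $k_0\ge0$,
$$\Theta\le C_1\sum_{k\ge0}8^{-k}T(2^k)\le2C_1T(2^{k_0})+C_12^{-k_0}\Theta.$$
Fix $k_0$ with $2^{k_0}\ge2C_1$. Then $T(K)\le4C_1K^2\,T(2^{k_0})$ for all $K\ge1$. Since $h$ is arbitrary, we may apply this inequality to $2^{k_0}h/K'$, with $2^{k_0}K/K'$ in place of $K$. This gives the result. $\diamondsuit$

## 5 Variance analysis of feedforward networks with delays

We return to a stable feedforward network of depth $n$. For the output molecules of a family, define
$$h(u)=\sum_{w\in\text{route of }u}s_w,\qquad\sigma_{uv}^2=\sum_{w\in\text{either leg}}s_w^2\quad(u\ne v),\qquad\sigma_{uu}=1.$$

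These quantities fit Theorem 8. Form the tree whose vertices are the molecules and the firings of the family. Join each molecule $w$, by edges of length $s_w^2/2$, to the firing that created it and to each firing in which it is the reactant. The molecules on the path from $u$ to $v$ are exactly those of the two legs. Since $s_u=s_v=1$, we get $\sigma_{uv}^2=1+\operatorname{dist}(u,v)$.

The resulting sums $T(K)$ depend only on the genealogy, so $\mathbb M[T(K)]$ does not depend on the delays. Lemma 4(a) gives $f_{uv}(0)\le\sqrt e/\sigma_{uv}$, because adding the independent term $\tau_{uv}$ cannot raise the maximum of a density. By (4), for all delays,
$$V_\nu\le\sqrt e\;\mathbb M[T(\infty)],\qquad\text{where }\ T(\infty)=\sum_{u,v}\sigma_{uv}^{-1}. \tag{10}$$
It remains to compare $\mathbb M[T(\infty)]$ with $V_0$. The next two propositions concern the delay-free network only.

### 5.1 Pairs with close arrival times

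**Proposition 9.** *With $c_0$ as in Lemma 4, we have $\mathbb M[T(c_0)]\le CV_0$.*

*Proof.* For an ordinary pair, $\Lambda_{uv}$ has mean $h(u)-h(v)$ and variance $\sigma_{uv}^2$, and we set $\tilde f_{uv}=f_{uv}$.

For a catalytic pair, the catalyst, say of species $\boldsymbol X_i$, lies on both routes but on only one leg. Add an independent exponential stage of mean $s_i$ to the other leg, and let $\tilde f_{uv}$ be the density of the modified difference.

In both cases $\tilde f_{uv}$ is log-concave, with mean $h(u)-h(v)$ and variance between $\sigma_{uv}^2$ and $2\sigma_{uv}^2$. By Lemma 4(b),
$$\mathbb M[T(c_0)]\le C\tilde V,\qquad\text{where }\ \tilde V=\mathbb M\Big[\#U+\sum_{u\ne v}\tilde f_{uv}(0)\Big].$$
We show that $\tilde V\le\frac72V_0$.

For $i\ne\ell$, define the following functions, where the sums run over reactions with reactant $\boldsymbol X_i$:
$$\chi_i=s_i\sum_{r\text{ catalytic}}k_r\,\zeta_r^Tg,\qquad\psi_i=s_i\sum_{r\text{ terminal}}k_r\,y_r^Tg,\qquad\tilde\chi_i=\rho_i*\chi_i.$$
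By (1), the catalytic pairs whose catalyst is of species $\boldsymbol X_i$ contribute $2(m_i/s_i)\langle g_i,\chi_i\rangle$ to $V_0$. They therefore contribute $2(m_i/s_i)\langle g_i,\tilde\chi_i\rangle$ to $\tilde V$. There are no such pairs for $i=\ell$.

The functions $g_i$ and $\tilde\chi_i$ vanish at $0$ and at infinity, and they satisfy
$$s_ig_i'=\chi_i+\psi_i-g_i,\qquad s_i\tilde\chi_i'=\chi_i-\tilde\chi_i,\qquad0\le\tilde\chi_i\le g_i.$$
From $\int(\tilde\chi_i^2)'=0$ we get $\|\tilde\chi_i\|^2=\langle\chi_i,\tilde\chi_i\rangle\le\langle g_i,\chi_i\rangle$. From $\int(g_i\tilde\chi_i)'=0$ we then get
$$\langle g_i,\tilde\chi_i\rangle=\langle g_i,\chi_i\rangle+\langle\chi_i,\tilde\chi_i\rangle+\langle\psi_i-g_i,\tilde\chi_i\rangle\le\tfrac52\langle g_i,\chi_i\rangle+\tfrac12\|\psi_i-g_i\|^2.$$

The weights $s_ik_r$ of the terminal reactions of $\boldsymbol X_i$ sum to one, and $\psi_i-g_i=\sum_{r\text{ terminal}}s_ik_r\,\zeta_r^Tg$. Jensen's inequality and (3) give
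$$\sum_{i\neq\ell}\frac{m_i}{s_i}\|\psi_i-g_i\|^2\le\sum_ra_r\|\zeta_r^Tg\|^2=V_0.$$
Thus $\tilde V\le\frac52V_0+V_0$. $\diamondsuit$

### 5.2 Pairs with distant arrival times

A pair with $\Delta_{uv}\gg\sigma_{uv}$ must have a leg that keeps time accurately. A route with at most $n$ molecules can do so on only a few scales.

**Proposition 10.** *For every $K\ge1$, we have $\mathbb M[T(\infty)-T(K)]\le C\,(n/K)\,V_0$.*

*Proof.* For $u\in U$, let $W_k(u)$ be the sum of $s_w$ over the last $k$ molecules of its route, and let $\sigma_k(u)^2$ be the corresponding sum of $s_w^2$. For $x\in\{1,2,4,\dots\}$, put
$$\Phi_x(u)=\max\{x/\sigma_k(u):\ x/2<W_k(u)\le x\},$$
with $\Phi_x(u)=0$ if there is no such $k$.

Suppose that $\Phi_x(u)\ge\lambda>0$, and take a maximizing $k$. The molecules with $s_w>4x/\lambda^2$ contribute at most $\sigma_k(u)^2\lambda^2/(4x)\le x/4$ to $W_k(u)$. Hence
$$\sum_{w\in\text{route of }u}\frac{s_w}{x}\,1_{\{x\ge\lambda^2s_w/4\}}\ge\frac14.$$
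When the left side is summed over all dyadic $x$, each $w$ contributes at most $8/\lambda^2$. It follows that
$$\#\{x:\Phi_x(u)\ge\lambda\}\le32n/\lambda^2. \tag{11}$$
Writing $\Phi_x^K=\Phi_x1_{\{\Phi_x>K\}}$ and integrating over $\lambda$, we obtain $\sum_x\Phi_x^K(u)\le64n/K$.

Now take a pair with $\Delta_{uv}>K\sigma_{uv}$. At the price of a factor $2$, assume that the sum of the $s_w$ on the leg of $u$ is at least that on the leg of $v$. This sum equals $W_k(u)$ for some $k$. Let $x$ be dyadic with $x/2<W_k(u)\le x$. Then $\Delta_{uv}\le x$ and $\sigma_{uv}\ge\sigma_k(u)$, so that
$$K<x/\sigma_{uv}\le\Phi_x(u).$$
Moreover, $\mathbb E|\Lambda_{uv}|\le2x$, and thus $\mathbb P(|\Lambda_{uv}|\le4x)\ge\frac12$.

Let $Z^*$ be the centered Hardy–Littlewood maximal function of $Z$. Using (5), we find
$$\begin{aligned}\mathbb M[T(\infty)-T(K)]&\le4\sum_x\mathbb M\Big[\sum_{u\ne v}\frac{\Phi^K_x(u)}{x}\iint_{|t-t'|\le4x}1_u(t)1_v(t')\,dt\,dt'\Big]\\&\le32\,\mathbb M\Big[\sum_u\sum_x\Phi_x^K(u)\,\langle1_u,Z^*\rangle\Big]\le\frac{Cn}{K}\,\mathbb M[\langle Z,Z^*\rangle].\end{aligned}$$
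The maximal inequality $\|Z^*\|\le C\|Z\|$ and (1) complete the proof. $\diamondsuit$

### 5.3 The sharp amplification bound

We can now state the main result.

**Theorem 11.** *There is an absolute constant $C$ such that every stable feedforward unimolecular network of depth $n$ satisfies*
$$V_\nu\le C\,n^{2/3}\,V_0$$
*for every output species and all independent delays, whatever their distributions and realizations. The order $n^{2/3}$ is optimal, even for networks with at most $n$ species and Erlang delays.*

*Proof.* Let $K\ge1$. Theorem 8, applied to each family, and Proposition 9 give $\mathbb M[T(K)]\le CK^2V_0$. By (10) and Proposition 10,
$$V_\nu\le C\,(K^2+n/K)\,V_0.$$
Take $K=n^{1/3}$. Optimality follows from Theorem 5. $\diamondsuit$

The bound depends on the depth alone. Adding parallel branches, larger bursts or more phases to the delay lines cannot produce a large amplification in a shallow network.

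**Remark 12.** The rate constants of Section 3 span a range that is exponential in $n^{1/3}$, and this is necessary. Suppose that all the $s_i$ lie within a factor $\varrho$ of one another. Then $\Phi_x(u)>0$ for at most $2+\log_2(n\varrho)$ values of $x$, so (11) gives $\sum_x\Phi_x(u)\le C\sqrt{n\log(2n\varrho)}$. The proof of Proposition 10, applied to all pairs $u\ne v$ with $\Phi_x$ in place of $\Phi_x^K$, then yields
$$V_\nu\le C\sqrt{n\log(2n\varrho)}\;V_0.$$

## 6 Variance analysis of networks with feedback

In the presence of feedback, lines of descent can be arbitrarily long and (11) is no longer available. The amplification can still be bounded in terms of the number of species, however close the network is to instability.

**Theorem 13.** *Every stable unimolecular network with $d$ species satisfies $V_\nu\le(2d+1)^2\,V_0$ for every output species and all independent delays.*

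*Proof.* As in Proposition 1, regard each firing as starting all its products afresh. For a set $S$ of species, let $g^S_{pi}(t)$ be the mean number of free $\boldsymbol X_i$ at time $t$ that descend from one $\boldsymbol X_p$ through species of $S$ only. It is zero unless $p,i\in S$. Its integral $G^S_{pi}$ does not depend on the delays. For $p,i\in S$ it equals $e_i^T(-A_S)^{-1}e_p$, where the principal submatrix $A_S$ is again Hurwitz. We need three estimates.

First, $g_{ii}^S(t)\le1$ for all delays. Indeed, take $v>0$ with $v^TA<0$, and give weight $v_j$ to each molecule of $\boldsymbol X_j$, whether free or waiting for a delay to end. The total weight of the descendants of one $\boldsymbol X_i$ has nonpositive drift, so its mean is at most $v_i$.

Second, let $i\in S$, and cut each line of descent that visits $\boldsymbol X_i$ at its first and last visits. This writes $g^S_{p\ell}-g^{S\setminus i}_{p\ell}$ as the convolution of $g^S_{ii}$ with a nonnegative measure. Integration determines the mass of that measure. Since $g_{ii}^S\le1$, we obtain, for all delays,
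$$0\le g^S_{p\ell}(t)-g^{S\setminus i}_{p\ell}(t)\le\big(G^S_{p\ell}-G^{S\setminus i}_{p\ell}\big)/G^S_{ii}. \tag{12}$$

Third, cutting at the first visit only gives $G^S_{pi}G^S_{i\ell}/G^S_{ii}=G^S_{p\ell}-G^{S\setminus i}_{p\ell}\le G^S_{p\ell}$. Without delays, we therefore have
$$\int t\,g^S_{p\ell}(t)\,dt=\sum_{i\in S}G^S_{pi}G^S_{i\ell}\le G^S_{p\ell}\sum_{i\in S}G^S_{ii}. \tag{13}$$

Let $S_d$ be the set of all species. For $k=d,\dots,1$, let $\Gamma_k=\max_{i\in S_k}G^{S_k}_{ii}$, and obtain $S_{k-1}$ by removing a maximizer from $S_k$. For species $p,q$, put
$$\Pi_{pq}=\sum_ra_r\,y_{r,p}\,(y_{r,q}-1_{\{p=q\}}),$$
and define
$$H_k(x)=\sum_{p,q}\Pi_{pq}\int g^{S_k}_{p\ell}(t)\,g^{S_k}_{q\ell}(t+x)\,dt,\qquad\mu_k=\sum_{p,q}\Pi_{pq}G^{S_k}_{p\ell}G^{S_k}_{q\ell},$$
where $H_k$ is computed without delays.

We have $\int H_k=\mu_k$, and $0\le H_k\le V_0$ by (2). Such a function satisfies $\int|x|H_k\ge\mu_k^2/(4V_0)$. On the other hand, (13) gives $\int|x|H_k\le2k\Gamma_k\mu_k$. Hence
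$$\mu_k\le8k\,\Gamma_kV_0.$$

Now restore the delays, and abbreviate $g^{S_k}_{p\ell}$ and $G^{S_k}_{p\ell}$ to $g_p^k$ and $G_p^k$. We have
$$g_p^\nu(t)g_q^\nu(t')=\sum_{k=1}^d\Big[(g_p^k-g_p^{k-1})(t)\,g_q^k(t')+g_p^{k-1}(t)\,(g_q^k-g_q^{k-1})(t')\Big].$$
By (12), the integral in $t$ of the $k$-th term, with $t'-t$ fixed, is at most $(G_p^kG_q^k-G_p^{k-1}G_q^{k-1})/\Gamma_k$. Substituting into (1) and using $m_\ell\le V_0$ gives
$$V_\nu\le m_\ell+\sum_{k=1}^d\frac{\mu_k-\mu_{k-1}}{\Gamma_k}\le\Big(1+\sum_{k=1}^d8k\Big)V_0=(2d+1)^2V_0.\qquad\diamondsuit$$

## 7 Concluding statements

The invariance of the stationary mean proved in [1] has no analogue for the variance, even as an upper bound with a constant factor. This is already so for Erlang delays in networks without feedback or catalysis. For stable feedforward unimolecular networks, the correct replacement is a factor of order $n^{2/3}$, where $n$ is the depth. In practical terms, a delay-free model of a shallow feedforward pathway bounds the noise of the delayed pathway up to a factor that requires no knowledge of the delays.

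For stable unimolecular networks with feedback, our results place the worst case between $c\,d^{2/3}$ and $(2d+1)^2$. Loops allow a molecule to reuse the same species many times, but we see no way for them to supply accurate timers on additional scales. This suggests the following statement, which we have not proved.

**Conjecture 14.** *There is an absolute constant $C$ such that every stable unimolecular network with $d$ species and independent delays satisfies $V_\nu\le C\,d^{2/3}\,V_0$.*
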